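# A short proof of asymptotic normality for the two-time-scale Bernstein regression estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the pointwise limit theorem of Slaoui and Helali for their two-time-scale recursive regression estimator. We assume regularly varying stepsizes and orders, a positive design density at the point, local second-order smoothness and a third-moment bound. After a linear correction, the error follows a scalar recursion whose limit law is determined by three moments of a single step. The proof needs a condition on the fast stepsize, which we show to be necessary. The published assumptions do not always imply this condition, so the published statement has to be corrected. With its misprints repaired, it is proved here for every admissible choice of parameters for which it is true.

**Keywords:** Recursive regression, two-time-scale stochastic approximation, Bernstein polynomials, central limit theorem

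**MSC 2010:** 62G08, 62L20, 60F05

## 1 Introduction

A recursive regression estimator is updated from its previous value and one new observation, which makes it suitable for data streams. Révész [12] constructed such an estimator by stochastic approximation, and Mokkadem, Pelletier and Slaoui [9] developed his approach. For a design on a compact interval, Bernstein smoothing avoids the edge bias of ordinary kernels. It was introduced for densities by Vitale [16] and used for regression by Tenbusch [15]; see also [1, 6, 10]. Slaoui and Helali [14] combined the two methods as follows.

Let $(X_n,Y_n)_{n\ge1}$ be independent copies of a pair $(X,Y)$ with density $g$ on $[0,1]\times\mathbb R$. Write $f$ for the density of $X$ and $r(u)=\mathbb E(Y\mid X=u)$. Fix $x\in[0,1]$ and, for a sequence of orders $(m_n)$, put

$$K_m(u)=m\sum_{k=0}^{m-1}\binom{m-1}{k}x^k(1-x)^{m-1-k}\,\mathbb 1_{\{\frac km<u\le\frac{k+1}m\}},\qquad Z_n=K_{m_n}(X_n).$$

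Starting from constants $f_0(x)>0$ and $r_0(x)\in\mathbb R$, the algorithm is

$$\begin{cases}f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nZ_n,\\[1mm] r_n(x)=(1-\beta_n)r_{n-1}(x)+\beta_n\dfrac{Y_nZ_n}{f_{n-1}(x)}.\end{cases}\tag{1.1}$$

We set the quotient equal to zero if its denominator vanishes. This convention plays no part in the limit.

The main theorem of [14] gives the limit law of $r_n(x)$. Its proof, the only one known to us, expands the error into a weighted sum and five remainders. Bounding the remainders requires an almost sure rate of iterated-logarithm type for $f_n(x)$, for which the reader is referred to other works. It also requires a strong law for martingales, applied separately for bounded and unbounded $(n\beta_n)$. The weighted sum is then treated by Lyapunov's theorem. The general two-time-scale theorems of [4, 5, 8] do not apply directly, since they assume a convergent noise covariance, whereas $\operatorname{Var}Z_n\to\infty$.

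Our purpose is to replace this analysis by a one-step computation for the corrected error

$$r_n(x)-r(x)-\frac{r(x)}{f(x)}\,\frac{\beta_n}{\gamma_n}\,\bigl(f_n(x)-f(x)\bigr).\tag{1.2}$$

About $f_n(x)$ we need only a mean square bound and the fact that it eventually stays above $f(x)/2$. No almost sure rate, martingale limit theorem or asymptotic evaluation of weighted sums is used. The same computation covers the interior and the edges, both parts of the theorem, and both behaviours of $(n\beta_n)$.

The tools have earlier sources. The correction (1.2) is a one-step form of the summation by parts in [8, 14]. Decoupling by a linear change of variables appears in Konda and Tsitsiklis [5], and Han, Li, Liang and Zhang [4] use an auxiliary sequence for the same purpose as ours. Lemma 1 is a form of Chung's lemma [2]. Lemma 2 is a variant of Fabian's theorem [3], and its proof follows his method of characteristic functions; see also Renlund [11]. The estimates of Lemma 3 are classical for Bernstein estimators, and Lemma 4 uses the lower-tail argument of Maurer [7]. All four lemmas are proved below.

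Section 2 lists the assumptions. Section 3 states the results and compares them with the statement printed in [14]. Section 4 contains brief remarks, and Section 5 contains the proofs.

## 2 Assumptions and notations

**Definition 1.** A positive deterministic sequence $(w_n)$ belongs to $\mathcal{GS}(\nu)$ if $n(1-w_{n-1}/w_n)\to\nu$.

Such a sequence satisfies $w_n=n^{\nu+o(1)}$, and indices add under multiplication. Set

$$(\kappa,\psi)=\begin{cases}\bigl(\tfrac12,\ (4\pi x(1-x))^{-1/2}\bigr)&\text{if }x\in(0,1),\\ (1,\ 1)&\text{if }x\in\{0,1\}.\end{cases}$$

Let $g_j(u)=\int y^jg(u,y)\,dy$, so that $g_0=f$ and $g_1=rf$. We assume the following.

**(H1)**

- (i) The $m_n$ are positive integers, and $m_n\sim\bar m_n$ for some $(\bar m_n)\in\mathcal{GS}(a)$ with $a>0$.
- (ii) $(\beta_n)\in\mathcal{GS}(-\beta)$ and $(\gamma_n)\in\mathcal{GS}(-\alpha)$, where $\kappa a<\alpha\le\beta\le1$, $\gamma_n\le1$ and $\beta_n/\gamma_n\to0$.
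- (iii) The limit $\xi=\lim(n\beta_n)^{-1}$ exists and $p\xi<1$, where $p=\min\{a,(\beta-\kappa a)/2\}$.

**(H2)**

- (i) $f(x)>0$, the functions $f$ and $r$ are twice differentiable at $x$ (one-sidedly at an edge), and $g_2$ is continuous at $x$.
- (ii) The function $u\mapsto\int|y|^3g(u,y)\,dy$ is bounded.

**Discussion of the assumptions.**

(i) Assumption (A1) of [14] implies (H1). It also imposes $\beta>3a$, $\alpha>\min\{3a,a+1-\beta\}$ and a logarithmic separation of the stepsizes. We introduce $\bar m_n$ to allow for rounding, since no integer sequence belongs to $\mathcal{GS}(a)$ when $0<a<1$.

(ii) Positivity of $f(x)$ and the derivatives in (H2) are needed to write the bias formula of [14]. Given these, assumption (A2) of [14] implies (H2). Indeed, it bounds moments of all orders and makes $g(\cdot,y)$ continuous. Scheffé's lemma then gives $g(u,\cdot)\to g(x,\cdot)$ in $L^1$ as $u\to x$, and the third-moment bound gives $g_2(u)\to g_2(x)$.

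We write $v_n=\bar m_n^{\kappa}$, $\sigma^2=\operatorname{Var}[Y\mid X=x]$ and

$$\Delta_{j+1}=\tfrac12\bigl[(1-2x)g_j'(x)+x(1-x)g_j''(x)\bigr]\qquad(j=0,1),$$

$$\operatorname{Bias}(x)=\frac{\Delta_2-r(x)\Delta_1}{f(x)},\qquad \mathcal V(x)=\frac{\psi\sigma^2}{f(x)\,\bigl(2-(\beta-\kappa a)\xi\bigr)}.$$

## 3 Main results

The condition on the fast stepsize is

$$r(x)\,\gamma_nv_n=o\Bigl(m_n^{-1}+\sqrt{\beta_nv_n}\Bigr).\tag{C}$$

It holds, for example, when $\alpha>(1+\kappa)a$, and hence when $\alpha>2a$. It also holds when $r(x)=0$.

**Theorem 1 (Asymptotic normality of $r_n$).** *Assume* (H1), (H2) *and* (C).

(i) *If $\beta_n^{-1}m_n^{-2-\kappa}\to c\in[0,\infty)$, then*

$$(\beta_nv_n)^{-1/2}\bigl(r_n(x)-r(x)\bigr)\xrightarrow{\mathcal D}\mathcal N\Bigl(\frac{\sqrt c}{1-a\xi}\operatorname{Bias}(x),\ \mathcal V(x)\Bigr),$$

*where the mean is read as zero if $c=0$.*

(ii) *If $\beta_n^{-1}m_n^{-2-\kappa}\to\infty$, then*

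$$m_n\bigl(r_n(x)-r(x)\bigr)\xrightarrow{\mathbb P}\frac{\operatorname{Bias}(x)}{1-a\xi}.$$

The next result shows that nothing is lost by assuming (C). It is not used in the proof of Theorem 1.

**Proposition 1 (Necessity of (C)).** *Assume* (H1) *and* (H2). *In either case of Theorem 1, the stated convergence implies* (C).

Theorem 1 differs from the printed form of [14, Theorem 1] in three respects.

1. *Misprints.* The norming is printed there as $\beta_n^{-1/2}v_n^{-1}$, although the variance found there has order $\beta_nv_n$. Also, $\Delta_1$ is printed with $f^2$ in place of $f''$, and $\Delta_2$ with $r'f-rf'$ in place of $r'f+rf'$.

2. *The range of part* (i). The restriction $\beta>3a$ forces $\beta_n^{-1}m_n^{-2-\kappa}\to\infty$, so part (i) is empty under the printed assumptions. We have removed that restriction.

3. *The fast stepsize.* The printed bound $\alpha>\min\{3a,a+1-\beta\}$ is insufficient. Up to rounding, it allows $m_n=\lceil n^{1/4}\rceil$, $\beta_n=n^{-1}$ and $\gamma_n=(n+1)^{-1/3}$. These fall under case (ii), and $m_n\gamma_nv_n\to\infty$. By Proposition 1, the conclusion then fails whenever (H2) holds and $r(x)\ne0$. If the minimum is replaced by a maximum, (C) is automatic.

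## 4 Concluding remarks

Under (H1) and (H2), condition (C) decides exactly when the limits in Theorem 1 hold. For instance, take $\beta_n=n^{-1}$, $m_n\sim n^{1/(2+\kappa)}$ and $\gamma_n=(n+1)^{-\alpha}$ with $\kappa/(2+\kappa)<\alpha<1$, and suppose $r(x)\ne0$. At an interior point, the stated normal limit, with rate $n^{2/5}$, holds if and only if $\alpha>3/5$. At an edge, the rate is $n^{1/3}$ and the condition is $\alpha>2/3$.

The obstruction is a term of constant sign, quadratic in $f_n(x)-f(x)$. Sarkar and Aggarwal [13] use the same mechanism to obtain a mean square lower bound in a Gaussian two-time-scale model. Our results concern limit laws only, and we make no claim about the moment expansions also stated in [14].

## 5 Auxiliary results and mathematical developments

From now on, $f,r,f_n,r_n$ denote values at $x$. Put

$$d_n=f_n-f,\qquad \delta_n=\gamma_nv_n+\bar m_n^{-2}.$$

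Let $\mathcal F_n$ be the $\sigma$-field generated by the first $n$ observations, and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. We first state the four lemmas.

**Lemma 1.** *Let $h_n>0$, $h_n\to0$ and $\sum h_n=\infty$. If nonnegative numbers $u_n,c_n$ satisfy $u_n\le(1-h_n)u_{n-1}+h_nc_n$ for large $n$, then $\limsup u_n\le\limsup c_n$.*

**Lemma 2.** *Let $(h_n)$ be as in Lemma 1, and let $q_n=1-\lambda h_n+o(h_n)$ be deterministic, with $\lambda>0$. Suppose that, almost surely,*

$$U_n=q_nU_{n-1}+\eta_n+\varepsilon_n\quad\text{for all large }n,$$

*where $\eta_n$ and $\varepsilon_n$ are $\mathcal F_n$-measurable. Suppose also that, for constants $\mu$ and $\tau^2\ge0$,*

$$\frac{\mathbb E_{n-1}\eta_n}{h_n}\xrightarrow{L^1}\mu,\qquad\frac{\mathbb E_{n-1}\eta_n^2}{h_n}\xrightarrow{L^1}\tau^2,\qquad\mathbb E|\eta_n|^3+\mathbb E|\varepsilon_n|=o(h_n).$$

*Then $U_n\xrightarrow{\mathcal D}\mathcal N\bigl(\mu/\lambda,\ \tau^2/(2\lambda)\bigr)$.*

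**Lemma 3.** *Under* (H1) *and* (H2),

$$\mathbb E[Y_n^jZ_n]=g_j(x)+m_n^{-1}\bigl(\Delta_{j+1}+o(1)\bigr)\qquad(j=0,1),\tag{5.1}$$

$$\mathbb E[Y_n^jZ_n^2]=v_n\bigl(\psi g_j(x)+o(1)\bigr)\qquad(j=0,1,2),\tag{5.2}$$

$$\mathbb E[(1+|Y_n|^3)Z_n^3]=O(v_n^2).\tag{5.3}$$

**Lemma 4.** *Under* (H1) *and* (H2), *we have $\mathbb Ed_n^2=O(\delta_n)$ and, almost surely, $f_n\ge f/2$ for all large $n$.*

### 5.1 Proof of Lemma 1

If $C>\limsup c_n$, then $(u_n-C)^+\le e^{-h_n}(u_{n-1}-C)^+$ for large $n$. Hence $(u_n-C)^+\to0$. ∎

### 5.2 Proof of Lemma 2

Choose $N$ such that $0<q_n<1$ for $n>N$. Since $\prod_{n>N}q_n=0$, the difference of two sequences that eventually obey the recursion tends to zero. We may therefore assume that $U_N=0$ and that the recursion holds for every $n>N$. Then $U_n$ is $\mathcal F_n$-measurable.

Let $\varphi(t)=\exp\bigl(it\mu/\lambda-t^2\tau^2/(4\lambda)\bigr)$ and $\chi_n(t)=\varphi(t)/\varphi(q_nt)$, so that $|\chi_n|\le1$. Fix $T>0$. By Taylor's formula and the moment assumptions, both $\chi_n(t)$ and $\mathbb E_{n-1}e^{it\eta_n}$ equal

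$$1+h_n\bigl(it\mu-t^2\tau^2/2\bigr)$$

up to an error of $L^1$ norm $|t|\,o(h_n)$, uniformly for $|t|\le T$. Deleting $\varepsilon_n$ changes $\mathbb Ee^{itU_n}$ by at most $|t|\,\mathbb E|\varepsilon_n|$. Conditioning on $\mathcal F_{n-1}$ thus gives

$$\mathbb Ee^{itU_n}-\varphi(t)=\chi_n(t)\bigl[\mathbb Ee^{iq_ntU_{n-1}}-\varphi(q_nt)\bigr]+|t|\,o(h_n).$$

Consequently the numbers

$$u_n=\sup_{0<|t|\le T}\frac{|\mathbb Ee^{itU_n}-\varphi(t)|}{|t|}$$

satisfy $u_N<\infty$ and $u_n\le q_nu_{n-1}+o(h_n)$. Lemma 1, with steps $1-q_n$, gives $u_n\to0$. Lévy's continuity theorem completes the proof. ∎

### 5.3 Proof of Lemma 3

The kernel $K_m$ is the density of $(B+\omega)/m$, where $B$ is binomial with parameters $(m-1,x)$ and $\omega$ is independent and uniform on $(0,1)$. Therefore

$$\int(u-x)K_m(u)\,du=\frac{1-2x}{2m},\qquad\int(u-x)^2K_m(u)\,du=\frac{x(1-x)}m+O(m^{-2}).$$

Fix $\epsilon>0$. For $|u-x|\ge\epsilon$ we have $K_m(u)\le m\,\mathbb P(|B-\mathbb EB|\ge m\epsilon-1)$. This is exponentially small, by Hoeffding's inequality $\mathbb P(|B-\mathbb EB|\ge t)\le2e^{-2t^2/m}$. So an integrable function that is $o((u-x)^2)$ at $x$ has integral $o(1/m)$ against $K_m$. Taylor's formula for $g_j$ now gives (5.1). The same localization gives $\int K_m|g_j-g_j(x)|\to0$ for $j=0,1,2$.

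Next we show that

$$\sup K_m=O(m^\kappa),\qquad\int K_m^2\sim\psi m^\kappa.\tag{5.4}$$

At an edge, both quantities equal $m$. For $x\in(0,1)$, let

$$\Phi(t)=|1-x+xe^{it}|^2=1-2x(1-x)(1-\cos t).$$

On $[-\pi,\pi]$ we have $\Phi(t)\le e^{-c_0t^2}$ for some $c_0>0$. Fourier inversion and Parseval's identity for the law of $B$ give

$$\sup K_m\le\frac m{2\pi}\int_{-\pi}^{\pi}\Phi^{(m-1)/2}=O(\sqrt m),$$

$$\int K_m^2=\frac m{2\pi}\int_{-\pi}^{\pi}\Phi^{m-1}\sim\frac{\sqrt m}{2\pi}\int_{\mathbb R}e^{-x(1-x)s^2}\,ds=\psi\sqrt m,$$

by the substitution $t=s/\sqrt m$ and dominated convergence. This proves (5.4).

Now (5.2) follows from

$$\Bigl|\int K_m^2\,(g_j-g_j(x))\Bigr|\le\sup K_m\int K_m|g_j-g_j(x)|=o(m^\kappa).$$

For (5.3), use $Z_n^3\le(\sup K_{m_n})^2Z_n$ together with (5.1) and (H2)(ii). ∎

### 5.4 Proof of Lemma 4

By (1.1), $f_n$ is a sum of independent nonnegative terms, namely deterministic multiples of $f_0,Z_1,\dots,Z_n$. Let $S_n$ be the sum of their second moments. Using independence and the convexity of the square, we obtain

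$$S_n=(1-\gamma_n)^2S_{n-1}+\gamma_n^2\,\mathbb EZ_n^2,$$

$$\mathbb Ed_n^2\le(1-\gamma_n)\mathbb Ed_{n-1}^2+\gamma_n(\mathbb EZ_n-f)^2+\gamma_n^2\operatorname{Var}Z_n.$$

By Lemma 3, both sequences satisfy $u_n\le(1-\gamma_n)u_{n-1}+C\gamma_n\delta_n$. Assumption (H1) gives $n\gamma_n\to\infty$, so $\delta_{n-1}/\delta_n=1+O(1/n)=1+o(\gamma_n)$. For large $n$, therefore,

$$\frac{u_n}{\delta_n}\le\Bigl(1-\frac{\gamma_n}2\Bigr)\frac{u_{n-1}}{\delta_{n-1}}+C\gamma_n.$$

Lemma 1 yields $S_n+\mathbb Ed_n^2=O(\delta_n)$.

Apply the inequality $e^{-z}\le1-z+z^2/2$, valid for $z\ge0$, to each term of $tf_n$, with $t=\delta_n^{-1/2}$. This gives

$$\mathbb P(f_n<f/2)\le e^{tf/2}\,\mathbb Ee^{-tf_n}\le\exp\Bigl(-\frac{tf}2-t\,\mathbb Ed_n+\frac{t^2S_n}2\Bigr)=O\bigl(e^{-f/(2\sqrt{\delta_n})}\bigr).$$

Since $\alpha>\kappa a>0$, the sequence $\delta_n$ decays at least as fast as a negative power of $n$. The probabilities are thus summable, and the Borel–Cantelli lemma applies. ∎

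### 5.5 Proof of Theorem 1

**Normalization.** Let $\rho_n=(\beta_nv_n)^{-1/2}$ in case (i) and $\rho_n=\bar m_n$ in case (ii). Then

$$\frac{\rho_n}{m_n}\to b,\qquad\beta_n\rho_n^2v_n\to s,\qquad\text{where }(b,s)=\begin{cases}(\sqrt c,1)&\text{in case (i)},\\(1,0)&\text{in case (ii)}.\end{cases}\tag{5.5}$$

Comparing indices shows that $(\rho_n)\in\mathcal{GS}(p)$, that $p=a$ if $b\ne0$, and that $2p=\beta-\kappa a$ if $s\ne0$. By (H1)(iii), $\sum\beta_n=\infty$ and

$$q_n:=(1-\beta_n)\frac{\rho_n}{\rho_{n-1}}=1-\lambda\beta_n+o(\beta_n),\qquad\lambda=1-p\xi>0.$$

Put $\theta_n=\rho_n\beta_n/\gamma_n$. From (5.5) and $\beta_n/\gamma_n\to0$ we get $\theta_n^2\delta_n\to0$. Also by (5.5), condition (C) is equivalent to $r\rho_n\delta_n\to0$.

**The recursion.** Define

$$U_n=\rho_n(r_n-r)-\frac rf\,\theta_nd_n,\qquad G_n=\frac1{\max\{f_{n-1},f/2\}}.$$

By Lemma 4, $\theta_nd_n\to0$ in $L^2$, so it suffices to find the limit law of $U_n$. The variable $G_n$ is $\mathcal F_{n-1}$-measurable and bounded by $2/f$. By Lemma 4 again, $G_n\to1/f$ in $L^2$ and, almost surely, $G_n=1/f_{n-1}$ for all large $n$.

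We use $d_n-d_{n-1}=\gamma_n(Z_n-f_{n-1})$ and the identity

$$\frac wy-r-\frac rf(z-y)=\frac{w-rf}y-\frac rf(z-f)+\frac rf\,\frac{(y-f)^2}y$$

at $(w,z,y)=(Y_nZ_n,Z_n,f_{n-1})$. They show that, almost surely for all large $n$, (1.1) takes the form $U_n=q_nU_{n-1}+\eta_n+\varepsilon_n$, where

$$\eta_n=\beta_n\rho_n\Bigl[G_n(Y_nZ_n-rf)-\frac rf(Z_n-f)\Bigr],$$

$$\varepsilon_n=\frac rf\Bigl[\beta_n\rho_nG_nd_{n-1}^2+(q_n\theta_{n-1}-\theta_n)d_{n-1}\Bigr].\tag{5.6}$$

**The moments of one step.** We check the conditions of Lemma 2 with $h_n=\beta_n$. Since $\theta_{n-1}/\theta_n=1+O(1/n)=1+O(\beta_n)$, we have $q_n\theta_{n-1}-\theta_n=O(\beta_n\theta_n)$. Lemma 4 and (C) give

$$\beta_n^{-1}\mathbb E|\varepsilon_n|=O\bigl(|r|\rho_n\delta_n+\theta_n\sqrt{\delta_n}\bigr)\to0.$$

The pair $(Y_n,Z_n)$ is independent of $\mathcal F_{n-1}$. Hence Lemma 3 and (5.5) give, with $o(1)$ terms bounded by deterministic null sequences,

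$$\beta_n^{-1}\mathbb E_{n-1}\eta_n=\frac{\rho_n}{m_n}\Bigl[G_n\Delta_2-\frac rf\Delta_1+o(1)\Bigr]\xrightarrow{L^1}b\operatorname{Bias}(x),$$

$$\beta_n^{-1}\mathbb E_{n-1}\eta_n^2=\beta_n\rho_n^2v_n\,\psi\Bigl[G_n^2g_2(x)-2G_nr^2+\frac{r^2}f+o(1)\Bigr]\xrightarrow{L^1}\frac{s\psi\sigma^2}f,$$

$$\beta_n^{-1}\mathbb E|\eta_n|^3=O(\beta_n^2\rho_n^3v_n^2)=O(1/\rho_n)\to0.$$

In the second line we used $g_2(x)=f\,(\sigma^2+r^2)$. The centring constants in $\eta_n$ contribute only $O(1/v_n)$ to that bracket.

Lemma 2 now yields

$$U_n\xrightarrow{\mathcal D}\mathcal N\Bigl(\frac{b\operatorname{Bias}(x)}{1-p\xi},\ \frac{s\psi\sigma^2}{2f\,(1-p\xi)}\Bigr).\tag{5.7}$$

For $(b,s)=(\sqrt c,1)$ this is (i). For $(b,s)=(1,0)$ the limit is a constant, which gives (ii). ∎

### 5.6 Proof of Proposition 1

We may assume $r\ne0$. We keep the notation of Section 5.5 and must show that $\rho_n\gamma_nv_n\to0$. Choose $N$ such that $0<q_n<1$ for $n>N$, and set

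$$Q_N=0,\qquad Q_n=q_nQ_{n-1}+\beta_n\rho_nG_nd_{n-1}^2\ge0.$$

Condition (C) was used only for the first term of (5.6). Hence $U_n'=U_n-(r/f)Q_n$ has the limit law (5.7) whether or not (C) holds. By hypothesis, $U_n$ has the same limit law. The variable $\arctan U_n-\arctan U_n'$ has constant sign and its mean tends to zero, so it tends to zero in $L^1$. Since $(U_n)$ and $(U_n')$ are tight, $Q_n\to0$ in probability.

We now bound $Q_n$ from below. Apply Lemma 2 with $h_n=\gamma_n$, $\lambda=1$, increments $(\gamma_n/v_n)^{1/2}(Z_n-\mathbb EZ_n)$ and no error term. Its conditions follow from Lemma 3, $n\gamma_n\to\infty$ and $\gamma_nv_n\to0$. We obtain

$$(\gamma_nv_n)^{-1/2}(f_n-\mathbb Ef_n)\xrightarrow{\mathcal D}\mathcal N(0,\psi f/2).$$

The limit has a bounded density, so the distribution functions converge uniformly. For large $n$, every interval of a sufficiently small fixed length therefore has probability at most $1/4$. Since $G_n\to1/f$ in probability, there is $c_1>0$ such that the events

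$$A_n=\{G_nd_{n-1}^2\ge c_1\gamma_nv_n\}$$

have probability at least $1/2$ for large $n$.

Let $L_n=\lfloor((2\xi+2)\beta_n)^{-1}\rfloor$, which is at most $n/2$ for large $n$. For $n-L_n<k\le n$, each of $\beta_k,\rho_k,\gamma_k,v_k$ is within a constant factor of its value at $n$. The product of the $q_k$ over this range is at least $(1-C\beta_n)^{L_n}$, which is bounded away from zero. Thus, for some $c_2>0$,

$$Q_n\ge c_2\,\rho_n\gamma_nv_n\,M_n,\qquad M_n=\frac1{L_n}\sum_{n-L_n<k\le n}\mathbb 1_{A_k}.$$

As $0\le M_n\le1$ and $\mathbb EM_n\ge1/2$, we have $\mathbb P(M_n>1/4)\ge1/3$. Since $Q_n\to0$ in probability, this forces $\rho_n\gamma_nv_n\to0$. ∎
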